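# A Short Proof of the Loss Bounds for Uncertain Transition Probabilities in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

***Abstract*— Mastin and Jaillet bounded the expected reward that is lost when a policy is computed from transition probabilities with bounded total variation error. We give a short proof of their finite horizon discounted, infinite horizon discounted, and finite horizon undiscounted bounds, with the same hypotheses and constants. The proof adds the reward that a policy misses in one model to the reward that it collects in the other. Both terms are nonnegative, so their sum can be bounded below by a three-line backwards induction. No multilinear program, multistep state distribution, or coupling is needed. A five-state example determines the exact worst-case loss.**

## I. INTRODUCTION

A planner who does not know the transition probabilities of a Markov decision process (MDP) will often estimate them and run dynamic programming as if the estimates were correct. Robust methods instead modify the optimization to guard against error [1], [2]. For the unmodified method, the basic question is how much reward the error can cost.

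Mastin and Jaillet [3] answered this question for nonstationary MDPs with bounded nonnegative rewards. They bound the growth of value errors over one stage by a multilinear program. Their analysis of this program uses a transformation algorithm that merges states, followed by four cases.

Related estimates are known in reinforcement learning as simulation lemmas, after Kearns and Singh [4]. The usual recursive proof is short, but its bound is linear in the transition error and weaker than that of [3]. Lobel and Parr [5] obtain the sharp form for infinite horizon discounted and finite horizon undiscounted problems, and theirs is the simplest published derivation that we know. They prove by forward induction that the state distributions of the two models retain a large overlap at every time, noting a similar device in [6]. A second argument then converts these overlaps into a bound on values. The distributional estimate can also be obtained by coupling the two processes, as in Johndrow and Mattingly [7]. Bian and Abate [8] prove a more general version for traces by inductively matching transitions.

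This paper obtains the sharp bounds directly from the policy evaluation equation. We write the quantity to be bounded as a sum of two nonnegative functions, one from each model, and apply Le Cam's two-point inequality [9], [10] to a single transition. That inequality is one line long and is proved where it is used. The overlap of two distributions, the interpretation of transition error as extra discounting, and the final comparison of two policies all appear in [5]. Our contribution is the choice of the induction quantity, which removes both the estimate on state distributions and its conversion to values.

Section II fixes the model. Section III proves the bounds and compares the proof with earlier ones, and Section IV gives a tight example.

## II. MARKOV DECISION PROCESSES AND POLICY VALUES

We use the model of [3]. The stages are $t=0,\dots,T$, the starting state is $S_0$, and the discount factor is $\alpha\in[0,1]$. Each stage has finitely many states and actions, and all data may depend on the stage. Action $x$ in state $s$ at stage $t<T$ earns $R_t(s,x)\in[0,\bar R]$, where $\bar R>0$. The terminal reward $V_T(s)$ also lies in $[0,\bar R]$, as in [3, (21)–(22)].

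The next state has true distribution $\mathbb P_t(\cdot|s,x)$ and estimated distribution $\hat{\mathbb P}_t(\cdot|s,x)$. Their total variation distance is at most $k\in[0,1]$. That is, for all $t,s,x$,

$$\sum_y\left|\mathbb P_t(y|s,x)-\hat{\mathbb P}_t(y|s,x)\right|\le 2k. \tag{1}$$

A policy $\pi$ chooses the action $x=\pi_t(s)$. Its values in the true and estimated models are given by $V_T^\pi=\hat V_T^\pi=V_T$ and

$$\begin{aligned}
V_t^\pi(s)&=R_t(s,x)+\alpha\sum_y\mathbb P_t(y|s,x)\,V_{t+1}^\pi(y),\\
\hat V_t^\pi(s)&=R_t(s,x)+\alpha\sum_y\hat{\mathbb P}_t(y|s,x)\,\hat V_{t+1}^\pi(y).
\end{aligned} \tag{2}$$

We write $V^\pi=V_0^\pi(S_0)$ and $\hat V^\pi=\hat V_0^\pi(S_0)$. When $\alpha<1$ we also allow $T=\infty$. The values of a policy are then the limits of its finite horizon values with zero terminal reward.

Exact dynamic programming returns an optimal policy for the model it is given. Thus the *optimal policy* $\pi^*$ maximizes $V^\pi$, and the *approximate policy* $\hat\pi$ maximizes $\hat V^\pi$, with ties broken arbitrarily. The loss is

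$$\mathcal L=V^{\pi^*}-V^{\hat\pi}. \tag{3}$$

## III. LOSS FROM UNCERTAIN TRANSITION PROBABILITIES

Let $\beta=\alpha(1-k)$. Receiving $\bar R$ at every stage from $t$ onward is worth

$$M_t=\bar R\sum_{u=0}^{T-t}\alpha^u \qquad\text{and}\qquad W_t=\bar R\sum_{u=0}^{T-t}\beta^u \tag{4}$$

under the discount factors $\alpha$ and $\beta$, respectively (with $0^0=1$). Since all rewards lie in $[0,\bar R]$, both $V_t^\pi$ and $\hat V_t^\pi$ lie in $[0,M_t]$.

Fix a policy $\pi$, and add the reward it misses in the true model to the reward it collects in the estimated model:

$$H_t(s)=\big(M_t-V_t^\pi(s)\big)+\hat V_t^\pi(s). \tag{5}$$

*Lemma 1:* For finite $T$, we have $H_t(s)\ge W_t$ for all stages $t$ and states $s$.

*Proof:* We use backwards induction, starting from $H_T=\bar R=W_T$. For $t<T$, let $p$ and $q$ be the true and estimated distributions of the next state under action $\pi_t(s)$. Since $\min\{p,q\}=\frac12(p+q-|p-q|)$, condition (1) gives $\sum_y\min\{p(y),q(y)\}\ge 1-k$.

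Substitute (2) and $M_t=\bar R+\alpha M_{t+1}$ into (5). The immediate reward cancels, and

$$\begin{aligned}
H_t(s)&=\bar R+\alpha\sum_y\Big[p(y)\big(M_{t+1}-V_{t+1}^\pi(y)\big)+q(y)\,\hat V_{t+1}^\pi(y)\Big]\\
&\ge\bar R+\alpha\sum_y\min\{p(y),q(y)\}\,H_{t+1}(y)\\
&\ge\bar R+\alpha(1-k)W_{t+1}=W_t.
\end{aligned} \tag{6}$$

The first inequality holds because $p(y)$ and $q(y)$ multiply nonnegative numbers. The second uses the inductive hypothesis and $W_{t+1}\ge0$. ∎

The loss bounds now follow. Parts (a), (b), and (c) below are Theorems 1, 2, and 3 of [3].

*Theorem 1:* Let $\Delta=M_0-W_0$. Under (1), the loss satisfies

$$\mathcal L\le 2\Delta=2\bar R\sum_{t=0}^{T}\alpha^t\big(1-(1-k)^t\big). \tag{7}$$

In closed form:

(a) For finite $T$ and $\alpha<1$,

$$\mathcal L\le 2\bar R\,\frac{\alpha k-\alpha^{T+1}+\alpha^{T+2}(1-k)+\alpha^{T+1}(1-k)^{T+1}(1-\alpha)}{(1-\alpha)(1-\alpha(1-k))}.$$

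(b) For $T=\infty$ and $\alpha<1$,

$$\mathcal L\le\frac{2\bar R\alpha k}{(1-\alpha)(1-\alpha(1-k))}.$$

(c) For finite $T$, $\alpha=1$, and $k\ne0$,

$$\mathcal L\le\frac{2\bar R}{k}\left[-1+k(T+1)+(1-k)^{T+1}\right].$$

*Proof:* At $t=0$, Lemma 1 reads $V^\pi-\hat V^\pi\le\Delta$. The hypotheses are symmetric in the two models, so also $\hat V^\pi-V^\pi\le\Delta$. For each fixed policy, both inequalities pass to the limit $T\to\infty$ when $\alpha<1$. Since $\hat\pi$ is optimal in the estimated model,

$$V^{\pi^*}\le\hat V^{\pi^*}+\Delta\le\hat V^{\hat\pi}+\Delta\le V^{\hat\pi}+2\Delta, \tag{8}$$

which is (7). Summing the geometric series in (4), the ratio $\Delta/\bar R$ in the three cases equals

$$\frac{1-\alpha^{T+1}}{1-\alpha}-\frac{1-\beta^{T+1}}{1-\beta},\qquad \frac1{1-\alpha}-\frac1{1-\beta},\qquad T+1-\frac{1-(1-k)^{T+1}}{k}.$$

Putting each expression over a common denominator gives (a)–(c). ∎

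The first order bounds of [3] are also immediate.

*Corollary 1:* If $\alpha<1$, then $\mathcal L\le 2\bar R\alpha k/(1-\alpha)^2$. If $\alpha=1$ and $T$ is finite, then $\mathcal L\le k\bar RT(T+1)$.

*Proof:* Apply $1-(1-k)^t\le kt$ in (7) and sum. ∎

*Remark 1 (comparison of proofs):* The numbers $e_t=M_t-W_t$ satisfy $e_t=\alpha kM_{t+1}+\alpha(1-k)e_{t+1}$, which is the recursion reached in [3] through the multilinear program. There, the bounds $0$ and $M_t$ on values are constraints that lead to a case analysis. In (6) they only determine the signs of two terms.

The proof in [5] has four steps:

1. Express the overlap $\sum_y\min\{p(y),q(y)\}$ through total variation.
2. Show that the two $t$-step state distributions have overlap at least $(1-k)^t$, by an induction that moves a minimum through a sum and then through a product.
3. Expand the values in these distributions, split each term around the overlap, and apply Hölder's inequality.
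4. Compare the two policies as in (8).

We retain the elementary steps 1 and 4. The single display (6) replaces steps 2 and 3, which form the body of that proof, and it involves neither matrix products nor $t$-step distributions. A coupling proof obtains step 2 by constructing a joint process with the correct marginals, and must still convert the result to values. Here neither task arises.

*Remark 2 (reward errors):* The bound of [5] also permits errors in rewards, and (6) covers these with no further argument. Suppose that the estimated rewards, including terminal rewards, lie in $[0,\bar R]$ and are within $\epsilon\le\bar R$ of the true ones. Then $H_T$ and the leading term of (6) are at least $\bar R-\epsilon$, so the same induction gives $H_t\ge(1-\epsilon/\bar R)W_t$. Taking $\bar R=1$ and $T\to\infty$ yields

$$|V^\pi-\hat V^\pi|\le\frac1{1-\alpha}-\frac{1-\epsilon}{1-\alpha(1-k)},$$

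which is the inequality of [5, Theorem 1]. For a randomized policy, average the rewards and transition probabilities over its actions first.

## IV. TIGHT EXAMPLE

The example in [3] establishes tightness for $\alpha=1$ and $T\le(1-k)/k$, using rewards that vary with the stage. We keep its two-path design but use constant rewards, as in the fixed-policy example of [5]. This covers all $T$, $\alpha$, and $k$. The proof of Theorem 1 does not depend on this section.

There are five states: $S_0$, $A$, $B$, $Y^+$, and $Y^-$. The states $Y^+$ and $Y^-$ are absorbing in both models and pay $\bar R$ and $0$ per stage, respectively. State $A$ pays $\rho\bar R$, where $\rho\in[0,1]$, and state $B$ pays $0$. Terminal rewards equal these stage rewards.

Each of $A$ and $B$ returns to itself with probability $1-k$ and otherwise exits as shown in the table. The only decision is at $S_0$, whose two actions copy the reward and transition probabilities of $A$ and of $B$. Condition (1) holds, and in either model the probability of no exit by stage $t$ is $(1-k)^t$. This gives the following values.

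| Path | True exit | Estimated exit | True value | Estimated value |
|---|---|---|---|---|
| $A$ | $Y^+$ | $Y^-$ | $\rho W_0+\Delta$ | $\rho W_0$ |
| $B$ | $Y^-$ | $Y^+$ | $0$ | $\Delta$ |

Take $\rho=\min\{1,\Delta/W_0\}$. Then path $B$ is optimal in the estimated model, and choosing it loses

$$\mathcal L=\rho W_0+\Delta=\min\{M_0,\,2\Delta\}. \tag{9}$$

If $\Delta>0$, decreasing $\rho$ slightly makes $B$ the unique choice and changes the loss by an arbitrarily small amount.

Every instance satisfies both $\mathcal L\le M_0$ and (7), so (9) is the exact worst-case loss. In particular, Theorem 1 is tight whenever its bound does not exceed the largest possible total reward $M_0$.

## V. CONCLUSIONS

The loss bounds of Mastin and Jaillet follow from one inequality: the reward that a policy misses in one model, plus the reward that it collects in the other, is at least the value of receiving $\bar R$ at every stage with discount factor $\alpha(1-k)$. The proof needs only nonnegativity and the overlap of a single pair of transition distributions. Together with the trivial bound $M_0$, the result is exact for all parameters, so any improvement requires further assumptions on the MDP or on the estimation error.
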